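# A Short Proof of Local Scoring for Equivalence Classes of Bayesian-Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivalence class of Bayesian-network structures is represented by a partially directed graph called its completed PDAG. Chickering (2002a) defined six search operators on these graphs and gave, for each one, an exact validity test and a local formula for the change in score. We give a short, self-contained proof of all of these tests and formulas. Its main step is a symmetry argument inside a smallest ancestral set, which replaces the orientation rules, chordal-graph theory and maximum cardinality search used in the original proof. The same tools decide whether an inserted edge is compelled, and they show that the operators connect the search space.

## 1. Introduction

Many criteria for scoring Bayesian-network structures give equal scores to equivalent structures, so it is natural to search over equivalence classes. A small change to the graph that represents a class, however, may produce a graph that represents no class at all, or may affect the orientation of distant edges. The main result of Chickering (2002a) removes both difficulties for six operators. The validity of each operator can be read from the current graph, and its effect on the score is a sum of at most four local terms.

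The original proof passes through thirty-one auxiliary statements (numbered 18 to 48 in that paper). It also imports four substantial results:

- the Triangle Lemma of Chickering (1995);
- the chordality of the undirected components of a completed PDAG;
- the correctness of maximum cardinality search (Tarjan and Yannakakis, 1984);
- the completeness of the orientation rules of Meek (1995).

The rules are needed to decide whether an inserted edge is compelled, a step for which Chickering reports having found no simple proof.

Our contribution is a proof of the same result, at full strength, that imports none of these. The only outside fact we use is the description of equivalence by skeletons and v-structures, which may be taken as a definition. We start from the observation that an ancestral part of a structure can be exchanged for any equivalent one. We then show that, within a smallest ancestral set containing a clique of undirected edges, the nodes of the clique are interchangeable. This yields every structural property of completed PDAGs that we need.

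Section 2 reviews earlier work and fixes notation. Section 3 defines the operators, Section 4 states the main theorem, and Section 5 discusses where the simplification comes from. The appendix contains the complete proofs.

## 2. Background

We first recall the learning problem, then relate our proof to earlier ones, and finally collect the graphical definitions.

### 2.1 Bayesian Networks and Scoring Criteria

The structure of a Bayesian network is a directed acyclic graph (DAG) on a finite set of nodes. Two DAGs are *equivalent* when they can represent the same distributions. We write $\mathrm{Pa}_{\mathcal G}(x)$ for the parents of $x$ in a DAG $\mathcal G$. A scoring criterion is *score equivalent* if it is constant on equivalence classes. It is *decomposable* if the score of every $\mathcal G$ has the form

$$\sum_x s(x,\mathrm{Pa}_{\mathcal G}(x)). \tag{1}$$

### 2.2 Previous Work

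Theorems 2, 3 and 4 below are due to Chickering (2002a). We keep his strategy of realizing each operator by changing one edge of a suitable DAG. Our necessity arguments consolidate his arguments about shortest paths.

Chickering (2002b) later analyzed more general insertions and deletions, building on the same lemmas. From that paper we take the idea of treating directed and undirected edges together, through the neighbors of one endpoint that are adjacent to the other. Auvray and Wehenkel (2002) and Studený (2005) describe related neighborhoods of a class. Hauser and Bühlmann (2012) treat insertions, deletions and reversals for interventional classes, using lexicographic breadth-first search and an extension of the characterization of completed PDAGs by Andersson, Madigan and Perlman (1997). Every earlier derivation of such tests that we know relies on this structure theory.

Several of our intermediate statements are also known.

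- Lemma 8 is essentially the conjunction of Lemmas 21 and 30 of Chickering (2002a).
- Corollary 9(a) and (b) follow from Andersson et al. (1997), and a form of (d) appears in Maathuis, Kalisch and Bühlmann (2009).
- We regard Lemma 5 as folklore. Reasoning about sinks underlies the algorithm of Dor and Tarsi (1992); see also Burkovskaya and Starkov (2026).
- Wienöbst, Bannach and Liśkiewicz (2022) permute a clique at the start of a topological sort, which resembles one step in our proof of Lemma 8.
- Our completeness proof treats undirected edges first and edges into a sink second. Bernstein and Tetali (2017) proceed in this order for the related operators of He, Jia and Yu (2013).

What we believe to be new is the proof of Lemma 8 by minimality and symmetry, and the proof of Theorem 4 without orientation rules.

### 2.3 General Notation and Results

A *PDAG* is a graph with directed and undirected edges, at most one per pair of nodes, and no directed cycle. Its *skeleton* is obtained by forgetting directions. A triple $(a,b,c)$ of distinct nodes is *unshielded* if its *middle* node $b$ is adjacent to $a$ and $c$, while $a$ and $c$ are not adjacent. It is a *v-structure* if, in addition, $a\to b\leftarrow c$.

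**Theorem 1 (Verma and Pearl, 1990)** *DAGs on a common node set are equivalent exactly when their skeletons and their v-structures coincide.*

A DAG $\mathcal G$ *orients* a graph $\mathcal P$ if it has the same skeleton and contains all directed edges of $\mathcal P$. It is a *consistent extension* of $\mathcal P$ if it also has the same v-structures. For a DAG that orients $\mathcal P$, this amounts to the following condition:

$$\text{both edges of every v-structure of }\mathcal G\text{ are directed in }\mathcal P. \tag{2}$$

An edge of a DAG is *compelled* if all equivalent DAGs direct it the same way, and *reversible* otherwise. The *completed PDAG* $\mathcal P^c$ of a class has the compelled edges directed and the reversible edges undirected. We call the DAGs of the class its *members*. Edges in v-structures are compelled, so the members are exactly the consistent extensions of $\mathcal P^c$.

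The following symbols always refer to $\mathcal P^c$:

$$\Pi_x=\{z: z\to x\},\qquad N_x=\{z: z-x\},\qquad N_{x,y}=N_x\cap N_y,\qquad \Omega_{x,y}=\Pi_x\cap N_y .$$

The nodes of $N_x$ are the *neighbors* of $x$. We abbreviate $M\cup\{x\}$ to $M^{+x}$ and $M\setminus\{x\}$ to $M^{-x}$. A *clique* is a possibly empty set of pairwise adjacent nodes, and it is *undirected* if all of its edges are. A path is *semi-directed* if each step from a node $a$ to the next node $b$ uses $a-b$ or $a\to b$.

## 3. The Search Space

The states of the search are completed PDAGs, and there are six operators.

1. **InsertU** adds $x-y$ between nonadjacent nodes.
2. **DeleteU** removes an edge $x-y$.
3. **InsertD** adds $x\to y$ between nonadjacent nodes.
4. **DeleteD** removes an edge $x\to y$.
5. **ReverseD** replaces $x\to y$ by $y\to x$.
6. **MakeV** replaces $x-z-y$, where $x$ and $y$ are nonadjacent, by $x\to z\leftarrow y$.

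Let $\mathcal P'$ be the graph produced from $\mathcal P^c$ by an operator. The operator is *valid* if $\mathcal P'$ has a consistent extension, which forces $\mathcal P'$ to be a PDAG. The new state is the completed PDAG of that extension. As in Chickering (2002a), a valid insertion must meet one more requirement: in the new state, the inserted edge must be undirected for InsertU and directed for InsertD.

**Theorem 2** *Any completed PDAG can be transformed into any other on the same nodes by valid InsertU, DeleteU, InsertD, DeleteD and MakeV operators.*

This is Chickering's Theorem 4. It is not needed for the main result, and we prove it last.

## 4. Local Scoring

The main result comprises Theorems 6, 8, 10, 12, 14 and 16 of Chickering (2002a), together with their six corollaries.

**Theorem 3** *An operator is valid in $\mathcal P^c$ if and only if it passes its tests in Table 1. For every score-equivalent decomposable criterion, a valid operator changes the score by the amount shown there.*

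| Operator | Validity tests | Change in score |
|---|---|---|
| InsertU $x-y$ | $N_{x,y}$ meets every undirected path between $x$ and $y$; and $\Pi_x=\Pi_y$ | $s(y,N_{x,y}^{+x}\cup\Pi_y)-s(y,N_{x,y}\cup\Pi_y)$ |
| DeleteU $x-y$ | $N_{x,y}$ is a clique | $s(y,N_{x,y}\cup\Pi_y)-s(y,N_{x,y}^{+x}\cup\Pi_y)$ |
| InsertD $x\to y$ | $\Omega_{x,y}$ meets every semi-directed path from $y$ to $x$; $\Omega_{x,y}$ is a clique; and $\Pi_x\ne\Pi_y$ | $s(y,\Omega_{x,y}\cup\Pi_y^{+x})-s(y,\Omega_{x,y}\cup\Pi_y)$ |
| DeleteD $x\to y$ | $N_y$ is a clique | $s(y,N_y\cup\Pi_y^{-x})-s(y,N_y\cup\Pi_y)$ |
| ReverseD $x\to y$ | $\Omega_{y,x}\cup N_y$ meets every semi-directed path from $x$ to $y$ other than the edge $x\to y$; and $\Omega_{y,x}$ is a clique | $s(y,\Pi_y^{-x})+s(x,\Pi_x^{+y}\cup\Omega_{y,x})-s(y,\Pi_y)-s(x,\Pi_x\cup\Omega_{y,x})$ |
| MakeV $x\to z\leftarrow y$ | $N_{x,y}$ meets every undirected path between $x$ and $y$ | $s(z,\Pi_z^{+y}\cup N_{x,y}^{-z+x})+s(y,\Pi_y\cup N_{x,y}^{-z})-s(z,\Pi_z\cup N_{x,y}^{-z+x})-s(y,\Pi_y\cup N_{x,y})$ |

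*Table 1: The tests and score changes of Chickering (2002a).*

Each clique in the table consists of neighbors of a single node, so by Corollary 9(a) it is automatically undirected. The extra requirement on insertions is settled by the next result, which is Chickering's Theorem 34.

**Theorem 4** *Let $\mathcal P'$ be obtained from $\mathcal P^c$ by adding an edge, directed or undirected, between nonadjacent nodes $x$ and $y$. Let $\mathcal G'$ be a consistent extension of $\mathcal P'$. The new edge is reversible in $\mathcal G'$ if and only if $\Pi_x=\Pi_y$.*

## 5. Discussion

The simplification comes from three places. First, the original proof establishes the structure of a completed PDAG and then runs a graph search to construct suitable members. Lemma 8 obtains the structure and the members from one extremal choice.

Second, the original proof of Theorem 4 follows the effect of an insertion on each orientation rule. We instead exhibit a member in which the two endpoints have identical parents, and conclude by symmetry.

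Third, the necessity of the path tests rests on one observation: the last node of a chordless cycle of length at least four is the middle of a v-structure.

## References

Andersson, S. A., Madigan, D., and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505–541.

Auvray, V. and Wehenkel, L. (2002). On the construction of the inclusion boundary neighbourhood for Markov equivalence classes of Bayesian network structures. In *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence*.

Bernstein, M. and Tetali, P. (2017). On sampling graphical Markov models. arXiv:1705.09717.

Burkovskaya, A. and Starkov, E. (2026). Causal persuasion. arXiv:2604.20664.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 87–98.

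Chickering, D. M. (2002a). Learning equivalence classes of Bayesian-network structures. *Journal of Machine Learning Research*, 2:445–498.

Chickering, D. M. (2002b). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Laboratory, UCLA.

Hauser, A. and Bühlmann, P. (2012). Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 13:2409–2464.

He, Y., Jia, J., and Yu, B. (2013). Reversible MCMC on Markov equivalence classes of sparse directed acyclic graphs. *Annals of Statistics*, 41:1742–1779.

Maathuis, M. H., Kalisch, M., and Bühlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37:3133–3164.

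Meek, C. (1995). Causal inference and causal explanation with background knowledge. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 403–410.

Studený, M. (2005). Characterization of inclusion neighbourhood in terms of the essential graph. *International Journal of Approximate Reasoning*, 38:283–309.

Tarjan, R. and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13:566–579.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, pages 220–227.

Wienöbst, M., Bannach, M., and Liśkiewicz, M. (2022). Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. arXiv:2205.02654.

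## Appendix A. Detailed Proofs

Sections A.1 and A.2 develop the tools. Sections A.3 to A.7 prove Theorems 3 and 4, and Section A.8 proves Theorem 2.

### A.1 Definitions and Preliminary Results

A set $A$ is *ancestral* in a DAG if it contains the parents of each of its nodes. We write $\mathcal G[A]$ for the subgraph induced by $A$. By Theorem 1, equivalent DAGs induce equivalent subgraphs on every set. A *sink* is a node without children. No node counts as its own ancestor or descendant.

**Lemma 5 (Substitution)** *Let $A$ be ancestral in a DAG $\mathcal G$, and let $\mathcal H$ be equivalent to $\mathcal G[A]$. Substituting $\mathcal H$ for $\mathcal G[A]$ gives a DAG equivalent to $\mathcal G$. In it, the nodes of $A$ have their parents from $\mathcal H$, and all other nodes have their parents from $\mathcal G$. Consequently, an edge within $A$ is compelled in $\mathcal G$ if and only if it is compelled in $\mathcal G[A]$.*

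**Proof:** No edge enters $A$ from outside, so the parents are as stated and no directed cycle arises. A v-structure whose middle is in $A$ lies entirely in $A$, where $\mathcal H$ and $\mathcal G[A]$ have the same v-structures. The other v-structures are determined by the skeleton and by parent sets that have not changed.

It follows that the DAGs equivalent to $\mathcal G[A]$ are exactly the restrictions to $A$ of the DAGs equivalent to $\mathcal G$. This gives the last claim. □

**Corollary 6** *If two nodes $x$ and $y$ have the same parents in some member $\mathcal G$, then $\Pi_x=\Pi_y$.*

**Proof:** The two nodes are nonadjacent and have the same ancestors. Let $A$ consist of $x$, $y$ and these ancestors. In $\mathcal G[A]$, the nodes $x$ and $y$ are sinks with the same parents. Exchanging them is therefore an automorphism of $\mathcal G[A]$, and so it preserves the set of compelled edges of $\mathcal G[A]$. Now apply Lemma 5. □

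**Lemma 7** *If $\mathcal P$ has a consistent extension, then every chordless cycle of length at least four in its skeleton contains a v-structure of $\mathcal P$. In particular, $N_{x,y}$ is a clique whenever $x$ and $y$ are distinct and nonadjacent in $\mathcal P^c$.*

**Proof:** Take a topological sort of the extension. The last node of the cycle is the middle of a v-structure on the cycle, and this is also a v-structure of $\mathcal P$. Two nonadjacent nodes $a,b\in N_{x,y}$ would give the chordless undirected cycle $x-a-y-b-x$. □

### A.2 Members with Prescribed Parents

The next lemma is the center of the proof.

**Lemma 8** *Let $S$ be a nonempty undirected clique of $\mathcal P^c$. The sets $\Pi_v$ with $v\in S$ all equal one set $R$. For every ordering $v_1,\dots,v_k$ of $S$, there is a member in which each $v_i$ has parent set $R\cup\{v_1,\dots,v_{i-1}\}$.*

**Proof:** Choose a member $\mathcal G$ and a set $A\supseteq S$ that is ancestral in $\mathcal G$, with $|A|$ as small as possible over all such pairs. Let $\mathcal F$ be the equivalence class of $\mathcal G[A]$. Let $T$ be the nonempty set of nodes that are sinks of at least one DAG in $\mathcal F$.

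*Step 1: $T\subseteq S$.* If $t$ is a sink of $\mathcal H\in\mathcal F$, then substituting $\mathcal H$ into $\mathcal G$ gives a member in which $A^{-t}$ is ancestral. By minimality, $t\in S$.

*Step 2: All nodes of $T$ are adjacent to the same nodes of $A\setminus T$.* For each $t\in T$, the following holds in a DAG of $\mathcal F$ in which $t$ is a sink, and hence in every DAG of $\mathcal F$:

$$\text{an unshielded triple containing }t\text{ is a v-structure if and only if }t\text{ is its middle.} \tag{3}$$

Two nodes of $T$ are adjacent by Step 1. If both lay in an unshielded triple within $A$, one would be its middle and the other would not, and (3) would give contradictory answers. So each such triple has at most one node in $T$. Hence a node of $A\setminus T$ that is adjacent to one node of $T$ is adjacent to all of them. Let $R$ be the set of these nodes.

*Step 3: The nodes of $T$ can be placed together in any order.* Take any $\mathcal H\in\mathcal F$, any $t\in T$, and any ordering $\tau$ of $T$. In a topological sort of $\mathcal H$, delete the nodes of $T^{-t}$ and replace $t$ by the sequence $\tau$. Direct the skeleton of $\mathcal H$ according to the new order, and call the resulting DAG $\mathcal H^*$.

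An unshielded triple that avoids $T$ is directed as in $\mathcal H$. Consider one that contains $t'\in T$. By Step 2, replacing $t'$ by $t$ gives another unshielded triple, and $\mathcal H^*$ directs the first as $\mathcal H$ directs the second. By (3), the first is a v-structure of $\mathcal H^*$ exactly when $t'$ is its middle, that is, exactly when it is a v-structure of $\mathcal H$. Thus $\mathcal H^*\in\mathcal F$.

*Step 4: Conclusion.* If $\mathcal H$ had an edge $t\to r$ with $r\in R$, then $r$ would be a child of every node of $T$ in $\mathcal H^*$. This is impossible, because $\mathcal H^*$ has a sink and that sink belongs to $T$. Since $\mathcal H$ and $t$ were arbitrary, every edge between $R$ and $T$ is compelled toward $T$ in $\mathcal G[A]$, and by Lemma 5 also in $\mathcal G$.

A node of $S\setminus T$ would lie in $R$ and be joined to $T$ by reversible edges. Hence $S=T$. A node $v\in S$ has all its parents in $\mathcal G$ inside $R\cup S$, so $\Pi_v=R$. Finally, take $\tau=(v_1,\dots,v_k)$ and substitute $\mathcal H^*$ into $\mathcal G$ to obtain the required member. □

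**Corollary 9** *Every completed PDAG has the following properties.*

*(a) If $x-y$, then $\Pi_x=\Pi_y$. Hence an edge between two nodes that are connected by an undirected path is undirected.*

*(b) If $v\to u$, there is no semi-directed path from $u$ to $v$.*

*(c) If $\Pi_x=\Pi_y$, every semi-directed path from $y$ to $x$ is undirected.*

*(d) For $K\subseteq N_y$, some member gives $y$ the parent set $\Pi_y\cup K$ if and only if $K$ is a clique.*

**Proof:** (a) Apply Lemma 8 to $\{x,y\}$. For the second claim, an edge $u\to v$ would give $u\in\Pi_v=\Pi_u$.

(b) Otherwise, take a shortest closed semi-directed walk that contains a directed edge. It is not entirely directed, because members are acyclic. It therefore has consecutive edges $a\to b-c$. By (a), these can be replaced by $a\to c$, which shortens the walk.

(c) If $u\to w$ were the last directed edge of the path, then $u\in\Pi_w=\Pi_x=\Pi_y$ by (a). The part of the path from $y$ to $u$ would contradict (b).

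(d) If $K$ is a clique, then $K^{+y}$ is an undirected clique by (a), and we apply Lemma 8 with $y$ last. Conversely, two nonadjacent parents in $K$ would form a v-structure with reversible edges. □

**Lemma 10** *Suppose that $\mathcal P'$ has a consistent extension and agrees with $\mathcal P^c$ except on the pair $\{u,v\}$, where it has $v-u$ or $v\to u$. If $\mathcal P^c$ has a semi-directed path from $u$ to $v$ that avoids a set $B$ and has at least two edges, then it has such a path with exactly two edges.*

**Proof:** Take a shortest such path, and consider a chord other than the pair $\{u,v\}$. An undirected or forward chord would shorten the path, and a backward chord would contradict Corollary 9(b). So the path and the edge from $v$ to $u$ form a chordless cycle in $\mathcal P'$. This cycle is semi-directed and hence contains no v-structure. By Lemma 7 it is a triangle. □

### A.3 Reversible Edge Insertions

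We now prove the harder direction of Theorem 4.

**Lemma 11** *In the setting of Theorem 4, if the new edge is reversible in $\mathcal G'$, then $\Pi_x=\Pi_y$.*

**Proof:** By Corollary 9(a), we may assume that $N_{x,y}=\emptyset$. Name the endpoints so that $\mathcal G'$ contains $x\to y$, and let $\mathcal G$ be $\mathcal G'$ without this edge.

We first check that $\mathcal G$ is a member. It orients $\mathcal P^c$, and any v-structure that it shares with $\mathcal G'$ is directed in $\mathcal P'$, hence in $\mathcal P^c$. Any other v-structure of $\mathcal G$ has the form $x\to z\leftarrow y$. Its edges are not both undirected in $\mathcal P^c$, because $N_{x,y}=\emptyset$. If exactly one were undirected, Corollary 9(a) would make $x$ and $y$ adjacent. So (2) holds.

Let $S$ consist of $y$ and those parents of $y$ in $\mathcal G'$ whose edges to $y$ are reversible in $\mathcal G'$. Then $x\in S$. By Corollary 9(d) and (a), $S$ is an undirected clique in the completed PDAG of $\mathcal G'$. Apply Lemma 8 to that class, with an ordering of $S$ that ends in $x,y$. This gives a DAG $\mathcal H$ equivalent to $\mathcal G'$ with

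$$\mathrm{Pa}_{\mathcal H}(x)=\mathrm{Pa}_{\mathcal G'}(y)\setminus\{x\}=\mathrm{Pa}_{\mathcal G}(y).$$

Let $A$ be the set of ancestors of $y$ in $\mathcal G'$. It is ancestral in $\mathcal G$, and it contains $x$ and $\mathrm{Pa}_{\mathcal G}(y)$ but not $y$. Since $\mathcal H[A]$ is equivalent to $\mathcal G'[A]=\mathcal G[A]$, we may substitute it into $\mathcal G$. In the resulting member, both $x$ and $y$ have the parent set $\mathrm{Pa}_{\mathcal G}(y)$. Corollary 6 completes the proof. □

### A.4 The InsertU and InsertD Operators

Each sufficiency proof from here to Section A.7 changes one edge of a member $\mathcal G$. The result $\mathcal G'$ has the skeleton of $\mathcal P'$ and contains all its directed edges. A v-structure common to $\mathcal G$ and $\mathcal G'$ is directed in $\mathcal P^c$ and remains directed in $\mathcal P'$. To show that $\mathcal G'$ is a consistent extension, it therefore suffices to check acyclicity and to check (2) for the *new* v-structures. The change in score is then the difference between the sums (1) for $\mathcal G'$ and $\mathcal G$.

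**Lemma 12** *Let $x$ and $y$ be nonadjacent, and define $\mathcal P'$ and $K$ as follows.*

- *Case U: if $\Pi_x=\Pi_y$, add $x-y$ to $\mathcal P^c$ and put $K=N_{x,y}$.*
- *Case D: if $\Pi_x\neq\Pi_y$, add $x\to y$ to $\mathcal P^c$ and put $K=\Omega_{x,y}$.*

*Then $\mathcal P'$ has a consistent extension if and only if $K$ is a clique that meets every semi-directed path from $y$ to $x$ in $\mathcal P^c$. When this holds, one extension is obtained by adding $x\to y$ to a member in which $y$ has parent set $\Pi_y\cup K$.*

**Proof (if):** Such a member $\mathcal G$ exists by Corollary 9(d). A directed path from $y$ to $x$ in $\mathcal G$ would be semi-directed in $\mathcal P^c$. It would thus pass through a node of $K$, which is a parent of $y$, and $\mathcal G$ would have a cycle. Hence adding $x\to y$ gives a DAG.

A new v-structure has the form $x\to y\leftarrow z$ with $z$ not adjacent to $x$. All nodes of $K$ are adjacent to $x$, so $z\in\Pi_y\setminus\Pi_x$. We are then in Case D, and both edges are directed in $\mathcal P'$.

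**(only if):** In Case U, $K$ is a clique by Lemma 7. In Case D, every $a\in K$ has $a\to x\to y$ in $\mathcal P'$, so an extension must direct $a-y$ toward $y$. By (2), $K$ is a clique.

Suppose that a semi-directed path from $y$ to $x$ avoids $K$. By Lemma 10, there is one of the form $y,w,x$. In Case U it is undirected by Corollary 9(c), so $w\in K$, a contradiction.

In Case D, the edge $w-x$ is excluded by Corollary 9(a): together with $y-w$ it gives $\Pi_x=\Pi_y$, and together with $y\to w$ it gives $y\in\Pi_x$. Hence $w\to x$. Since $w\notin K$, we also have $y\to w$. Then $\mathcal P'$ has a directed cycle, a contradiction. □

**Proof of Theorem 4:** Lemma 11 gives one direction. Conversely, let $\Pi_x=\Pi_y$. The new edge then lies in no v-structure of $\mathcal P'$, so $\mathcal G'$ is also a consistent extension of the graph obtained by adding the undirected edge $x-y$ to $\mathcal P^c$. Apply Lemma 12 to $(x,y)$ and to $(y,x)$. That graph has one consistent extension containing $x\to y$ and another containing $y\to x$, and both are equivalent to $\mathcal G'$. □

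**Proof of Theorem 3 for insertions:** By Theorem 4, InsertU is valid exactly when Case U holds and $\mathcal P'$ has a consistent extension. The same is true of InsertD and Case D. Lemma 12 now gives the tests. In Case U, the clique condition is automatic by Lemma 7, and the semi-directed paths are the undirected ones by Corollary 9(c).

The only parent set that changes is that of $y$, from $\Pi_y\cup K$ to $\Pi_y\cup K^{+x}$. This gives both score formulas. □

### A.5 The DeleteU and DeleteD Operators

Put $K=N_{x,y}$ when deleting $x-y$, and $K=N_y$ when deleting $x\to y$. In both cases, Corollary 9(a) shows that $K$ is the set of neighbors of $y$ that are adjacent to $x$. We must show that the deletion is valid if and only if $K$ is a clique.

**Proof (if):** Apply Corollary 9(d) to $K^{+x}$ in the first case and to $K$ in the second. We obtain a member $\mathcal G$ in which $y$ has parent set $\Pi_y\cup K^{+x}$. Deleting $x\to y$ leaves a DAG.

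A new v-structure has the form $x\to z\leftarrow y$. Here $z$ is adjacent to $x$ and is not in $K$, so $z\notin N_y$. Thus $y\to z$ is in $\mathcal P^c$. The edge $x-z$ would then give $y\in\Pi_x$ by Corollary 9(a), which is false. So $x\to z$ is in $\mathcal P^c$ as well, and (2) holds. Removing $x$ from the parents of $y$ gives both score formulas.

**(only if):** Suppose that $a,b\in K$ are distinct and nonadjacent. Then $x,a,y,b$ is a chordless cycle in $\mathcal P'$. Its edges at $y$ are undirected, so the v-structure required by Lemma 7 must be $a\to x\leftarrow b$. But $x,y,a$ is a semi-directed path in $\mathcal P^c$, contrary to Corollary 9(b). □

### A.6 The ReverseD Operator

Put $K=\Omega_{y,x}=\Pi_y\cap N_x$.

**Proof (if):** By Corollary 9(d), there are members $\mathcal G_1$ and $\mathcal G_2$ with

$$\mathrm{Pa}_{\mathcal G_1}(y)=\Pi_y,\qquad \mathrm{Pa}_{\mathcal G_2}(x)=\Pi_x\cup K .$$

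The set $A$ of ancestors of $y$ in $\mathcal G_1$ contains $x$, $\Pi_x$ and $K$. Substituting $\mathcal G_2[A]$ into $\mathcal G_1$ therefore gives a member $\mathcal G$ with both of these parent sets.

Reverse $x\to y$ in $\mathcal G$. A cycle could arise only from another directed path from $x$ to $y$ in $\mathcal G$. By the path test, that path would contain a node of $K$, which is a parent of $x$, or a node of $N_y$, which is a child of $y$. Either would give a cycle in $\mathcal G$.

A new v-structure has the form $y\to x\leftarrow z$ with $z$ not adjacent to $y$. Then $z\notin K$, so $z\in\Pi_x$ and (2) holds. The node $y$ loses the parent $x$, and $x$ gains the parent $y$, which gives the score formula.

**(only if):** Every $a\in K$ has $a\to y\to x$ in $\mathcal P'$, so an extension must direct $a-x$ toward $x$. By (2), $K$ is a clique.

If the path test fails, Lemma 10 gives a semi-directed path $x,w,y$ with $w\notin K\cup N_y$. Since $w\notin N_y$, we have $w\to y$. Since $w\notin K$, we then have $x\to w$. With $y\to x$, these edges form a directed cycle in $\mathcal P'$, a contradiction. □

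### A.7 The MakeV Operator

Put $K=N_{x,y}$, so that $z\in K$. By Lemma 7 and Corollary 9(a), $K$ is an undirected clique, and $\Pi_x$, $\Pi_y$ and $\Pi_z$ all equal one set $\Pi$.

**Proof (if):** By Corollary 9(d), there are members $\mathcal G_1$ and $\mathcal G_2$ with

$$\mathrm{Pa}_{\mathcal G_1}(y)=\Pi\cup K,\qquad \mathrm{Pa}_{\mathcal G_2}(z)=\Pi\cup K^{-z+x}.$$

Let $A$ consist of all nodes except $y$ and its descendants in $\mathcal G_1$. This set is ancestral in $\mathcal G_1$ and contains $\Pi\cup K$. It also contains $x$. Indeed, a directed path from $y$ to $x$ would be undirected in $\mathcal P^c$ by Corollary 9(c), so it would meet $K$ and give a cycle in $\mathcal G_1$. Substituting $\mathcal G_2[A]$ into $\mathcal G_1$ therefore gives a member $\mathcal G$ with both of these parent sets.

The DAG $\mathcal G$ contains $x\to z\to y$. Reverse $z\to y$. Every other parent of $y$ is a parent of $z$, so $\mathcal G$ has no other directed path from $z$ to $y$, and the result is acyclic. The only parent of $z$ in $\mathcal G$ that is not adjacent to $y$ is $x$. Hence the only new v-structure is $x\to z\leftarrow y$, which is directed in $\mathcal P'$. The node $y$ loses the parent $z$, and $z$ gains the parent $y$, which gives the score formula.

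**(only if):** Suppose that an undirected path between $x$ and $y$ avoids $K$, and take a shortest one. It is chordless, because any chord would be undirected by Corollary 9(a). Together with $z$, it forms an undirected cycle of length at least four in $\mathcal P^c$. By Lemma 7 and Corollary 9(a), there is an edge $w-z$ for some inner node $w$ of the path.

Take a topological sort of a consistent extension of $\mathcal P'$. By (2), the last node of the path in this sort is not an inner node. It is thus $x$ or $y$, and both precede $z$. So the extension contains $w\to z$.

Since $w\notin K$, Corollary 9(a) shows that $w$ is nonadjacent to at least one of $x$ and $y$. Then $w\to z$ lies in a v-structure although it is undirected in $\mathcal P'$, contrary to (2). □

This completes the proof of Theorem 3.

### A.8 Completeness of the Operators

**Proof of Theorem 2:** Let $\mathcal P^c$ have at least one edge. In any member, choose a sink $y$ that has a parent $x$. All of $N_y$ are parents of $y$, so $N_y$ is a clique by Corollary 9(d). By Theorem 3, the edge between $x$ and $y$ can be deleted. Repeating this step leads to the graph without edges.

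It remains to show that $\mathcal P^c$ can be reached from a state with one edge fewer. Induction then leads from the graph without edges to every state.

*Case 1: $\mathcal P^c$ has an edge $x-y$.* By Lemma 8, some member $\mathcal G$ has $\mathrm{Pa}_{\mathcal G}(y)=\mathrm{Pa}_{\mathcal G}(x)\cup\{x\}$. The edge $x\to y$ then lies in no v-structure of $\mathcal G$. Let $\mathcal Q$ be the completed PDAG of $\mathcal G$ without this edge. By (2), $\mathcal G$ is a consistent extension of $\mathcal Q$ with $x-y$ added. So a valid InsertU leads from $\mathcal Q$ to $\mathcal P^c$.

*Case 2: $\mathcal P^c$ is a DAG $\mathcal G$.* Choose a sink $y$ with a parent $x$. For each parent $u$ of $y$, let $\mathcal Q_u$ be the completed PDAG of $\mathcal G$ without $u\to y$. Say that another parent $v$ of $y$ *blocks* $u$ if $v$ is not adjacent to $u$ and $\mathcal Q_u$ contains $v-y$. If some parent $u$ is not blocked, then by (2) a valid InsertD leads from $\mathcal Q_u$ to $\mathcal P^c$. We may therefore assume that every parent is blocked.

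Suppose that $v$ blocks $u$. The nodes other than $y$ form an ancestral set both before and after the deletion of $u\to y$. By Lemma 5, all edges among them are directed in $\mathcal Q_u$. The neighbors of $y$ in $\mathcal Q_u$ form an undirected clique by Corollary 9(d) and (a), so $v$ is the only one. Applying Corollary 9(a) to $v-y$ gives

$$\mathrm{Pa}_{\mathcal G}(v)=\mathrm{Pa}_{\mathcal G}(y)\setminus\{u,v\}. \tag{4}$$

Let $z$ block $x$. By (4), only $x$ can block $z$, so it does. Using (4) again, we get

$$\mathrm{Pa}_{\mathcal G}(x)=\mathrm{Pa}_{\mathcal G}(z)=\mathrm{Pa}_{\mathcal G}(y)\setminus\{x,z\}.$$

Reversing either one of $x\to y$ and $z\to y$ therefore creates no cycle and no v-structure, and it destroys only the v-structure $x\to y\leftarrow z$. The two DAGs obtained in this way are equivalent, so their completed PDAG $\mathcal Q$ contains $x-y-z$.

By (2), $\mathcal G$ is a consistent extension of $\mathcal Q$ with these two edges directed toward $y$. Thus a valid MakeV leads from $\mathcal Q$ to $\mathcal P^c$. By Case 1, $\mathcal Q$ is itself reached from a state with one edge fewer. □
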